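\documentclass{llncs}
\usepackage{times}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\FPT}{\mathrm{FPT}}
\newcommand{\Wone}{\mathrm{W}[1]}
\begin{document}

\title{\textsc{The Complexity of Rectilinear Unit-Demand Vehicle Routing on a Fixed Number of Horizontal Lines}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given a depot, $n$ clients of unit demand and a capacity $Q$, the capacitated vehicle routing problem (CVRP) asks for a shortest collection of tours from the depot that serves every client, with at most $Q$ clients per tour. We study instances whose points lie on $h$ horizontal lines in the plane, with the $l_1$ distance. Neither the capacity nor the number of tours is bounded. We prove that the problem can be solved exactly in time $n^{O(h^3\log n)}$, and that it is fixed-parameter tractable in $h+Q$. It is polynomial for $h\le 2$, but a polynomial algorithm for $h=3$ would imply $\FPT=\Wone$. Hence, for every fixed $h\ge3$, the problem is neither polynomial nor NP-hard, provided that $\FPT\neq\Wone$ and that NP is not contained in quasi-polynomial time. With the Euclidean distance, it is strongly NP-hard already on three lines.
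\end{abstract}

\section{Introduction}
\label{intro}
An instance of the Capacitated Vehicle Routing Problem (CVRP) \cite{DR59} consists of a depot $o$, a set $P$ of $n$ clients, their pairwise distances and a capacity $Q$. A tour leaves $o$, serves at most $Q$ clients and returns to $o$. The goal is to serve all clients by tours of minimum total length. All demands in this paper are unit demands. Several clients may share a location, which models split deliveries. We call an instance rectilinear (RCVRP) when the points are in the plane and the distance is $l_1$, and we write $h$ for the number of horizontal lines that contain $P\cup\{o\}$. The depot can be anywhere on these lines. We assume $2\le Q\le n$. Logarithms are binary and running times count arithmetic operations.

For $Q=n$ this is the rectilinear traveling salesman problem (TSP), which Cambazard and Catusse \cite{CC} solve in time $O(nh7^h)$. They end their paper by pointing to the problem of batching orders and routing pickers jointly, in which there are many tours of limited capacity. The CVRP is the basic problem of this kind, and we ask what becomes of the parameter $h$ for it.\\

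Our contribution is the following classification.
\begin{enumerate}
\item After sorting, RCVRP can be solved in time $n\,(hQ)^{O(h^3\log Q)}$ (Theorem~\ref{thmain}). This is quasi-polynomial in $n$ when $h$ is fixed or polylogarithmic, and linear in $n$ when $h$ and $Q$ are fixed. The same bound holds for batching and routing single-item orders in a rectangular warehouse with $h$ aisles.
\item RCVRP with $h=3$ has no polynomial algorithm, and no fully polynomial approximation scheme, unless $\FPT=\Wone$ (Theorem~\ref{thhard}).
\item RCVRP with $h\le2$ is polynomial, and the Euclidean problem with $h=3$ is strongly NP-hard (Theorems~\ref{thtwo} and~\ref{theuc}).
\end{enumerate}
By the first result, RCVRP with fixed $h$ is not NP-hard unless all of NP has quasi-polynomial algorithms. Under this assumption and $\FPT\neq\Wone$, vehicle routing on three lines therefore has intermediate complexity.

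The algorithm rests on a structure theorem. A shortest single tour uses each edge of the underlying grid at most twice. A fleet may have to use an edge about $n/Q$ times, with a different load in each vehicle, and a dynamic program cannot remember all these loads. We show that if the first and last leg of each tour are set aside, then some optimal solution uses every edge only $O(h^2\log Q)$ times (Theorem~\ref{thcong}). The lower bound shows that the factor $\log Q$ is necessary. On three lines one can force $\Omega(\log Q)$ vehicles to work side by side with geometrically increasing loads, and these loads can encode the search for a clique.\\

We first review the results for a single tour. Ratliff and Rosenthal \cite{RR83} gave a linear dynamic program for warehouses with two cross aisles, and \cite{CC} extends the approach to any $h$. Rote \cite{Rote} solves the Euclidean TSP on $h$ parallel lines in time $O(n^h)$ for fixed $h$. With one tour and fixed $h$, both metrics are thus polynomial.

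Few tractable cases are known with a capacity. Archetti et al.\ \cite{AFGS} study lines, circles, stars and trees. The problem is polynomial on a line but NP-hard on trees \cite{LLM91}, so the small treewidth that suffices in \cite{CC} is not enough. D\"oring et al.\ \cite{Doring} give an algorithm that is polynomial when both the treewidth and the capacity are fixed. General exact algorithms are exponential in $n$ (see \cite{Mai}). Much of the work on structured metrics concerns approximation schemes. For the Euclidean plane, see Haimovich and Rinnooy Kan \cite{HR85}, Das and Mathieu \cite{DM15} and the $n^{O(\log\log n)}$ scheme of Sitters \cite{Sitters}. For bounded treewidth, and hence for our instances with fixed $h$, Jayaprakash and Salavatipour \cite{JS} obtain a $(1+\varepsilon)$-approximation in quasi-polynomial time. Order batching with general orders and arbitrarily many aisles is NP-hard \cite{GV05} and is solved by integer programming \cite{Valle}. We know of no earlier exact quasi-polynomial algorithm for RCVRP on three or more lines.

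Several of our tools have precedents. The sweep of the grid follows \cite{RR83,CC}. Exchanging load between tours is classical for split deliveries \cite{DT90}, and grouping partial tours by the magnitude of their load is used in \cite{DM15,JS}. Here the groups serve to prove an exact statement, and nothing is rounded. The nested sequences in our lower bound are inspired by lower bounds for weighted servers \cite{FR94,BEK17}. Encoding vertices by numbers with unique sums is standard, as in \cite{JKMS}.

Section~\ref{algo} proves the structure theorem and then gives the states, the transitions and the complexity of the algorithm. Section~\ref{hard} contains the lower bound. Section~\ref{compare} compares these results with the case of two lines and with the Euclidean case, and Section~\ref{conc} concludes.

\section{A quasi-polynomial algorithm for the Rectilinear CVRP}
\label{algo}
We work in a connected graph $G=(V,E)$ with positive edge lengths, whose vertices carry the depot and the clients. Its shortest-path distance $d$ is extended to midpoints of edges in the natural way.

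\begin{definition}
Let $b$ be the midpoint of an edge. A set $R$ of clients is a \textbf{ray} from $b$ if $d(p,q)=|d(b,p)-d(b,q)|$ for all $p,q\in R$. An instance is \textbf{$(c,w)$-narrow} if
\begin{enumerate}[(a)]
\item for every midpoint $b$, the clients can be partitioned into at most $c$ rays from $b$;
\item the vertices are given in an order $v_1,\dots,v_{|V|}$ such that at most $w$ edges leave each prefix $V_l=\{v_1,\dots,v_l\}$.
\end{enumerate}
\end{definition}

The \textbf{Hanan grid} of a rectilinear instance is formed by the horizontal and vertical lines through $P\cup\{o\}$. It has at most $h(n+1)$ vertices, and its distance is $l_1$. A \textbf{warehouse} consists of $h$ horizontal aisles, on which the clients lie, and of any number of vertical cross aisles, each meeting all the aisles.

\begin{lemma}\label{lemnarrow}
The Hanan grid is $(2h,h+1)$-narrow, and a warehouse is $(4h,h+1)$-narrow.
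\end{lemma}
\proof
Order the vertices by abscissa and then by ordinate. At most $h$ horizontal edges and one vertical edge leave a prefix. In the Hanan grid, the distance from $b$ to a vertex is the $l_1$ distance. So the clients of one line on one side of $b$ form a ray. In a warehouse the same holds, except when $b$ is inside an aisle and the clients are on another aisle. A shortest path then passes through one of the at most two cross aisles next to $b$. The distance from $b$ along the other aisle is therefore the minimum of at most two functions of the form $|x-x_0|+\mathrm{const}$. It has at most four linear pieces, each of slope $\pm1$, and each piece gives a ray. $\hfill\square$
\endproof

\subsection{Structure of an optimal solution.}
\label{structure}
Consider a $(c,w)$-narrow instance. To select a suitable optimal solution, we make the legs at the depot slightly cheaper. Let $f(p)=(1-\varepsilon)d(o,p)$ with $0<\varepsilon<1$. The \textbf{cost} of a tour serving $p_1,\dots,p_r$ in this order is
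$$f(p_1)+d(p_1,p_2)+\dots+d(p_{r-1},p_r)+f(p_r).$$
There are finitely many solutions, so we can fix $\varepsilon$ such that a solution $S$ of minimum cost also has minimum length. The number $\varepsilon$ is used only in the analysis. We have
\begin{equation}\label{lip}
|f(p)-f(q)|\le(1-\varepsilon)\,d(p,q),
\end{equation}
so deleting a client from a tour does not increase its cost. The \textbf{route} of a tour is the walk from $p_1$ to $p_r$ obtained by joining consecutive clients by shortest paths. It does not include the two legs at the depot.

Fix an edge $e$, its midpoint $b$ and a partition of the clients into $c$ rays from $b$, some possibly empty. We bound the number of routes of $S$ through $e$ as follows.
\begin{enumerate}
\item We cut each such tour at $b$ into two arms, and show that clients can be moved between arms at no cost (Lemma~\ref{lemtransfer}).
\item We cannot choose which arm gives and which receives. Still, with enough arms we can give one of them a prescribed size (Lemma~\ref{lemhit}).
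\item If too many tours have comparable arms, we empty many arms and then pair all arms again without exceeding the capacity (Lemma~\ref{lemclass}).
\end{enumerate}

An \textbf{arm} is a sequence $A=(p_1,\dots,p_r)$ of clients. Its size is $|A|=r$ and its \textbf{room} is $Q-|A|$. Its cost is $d(b,p_1)+d(p_1,p_2)+\dots+d(p_{r-1},p_r)+f(p_r)$, and the empty arm costs $f(b)$. Let $g(p)=d(b,p)+f(p)$. No client is located at $b$, so (\ref{lip}) gives $g(p)>f(b)$ for every client $p$. The following facts are immediate from the definitions, (\ref{lip}) and the triangle inequality.
\begin{description}
\item[(A1)] Deleting a client from an arm does not increase its cost. In particular, an arm containing $p$ costs at least $g(p)$.
\item[(A2)] Clients of one ray, listed by increasing distance from $b$, form an arm of cost $g(p)$, where $p$ is the last one.
\item[(A3)] Two arms of total size at most $Q$ can be served by at most one tour, whose cost is at most the sum of their costs.
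\item[(A4)] A tour whose route uses $e$ splits at $b$ into two nonempty arms, and its cost equals the sum of their costs.
\end{description}
To \textbf{rearrange} a family of arms is to redistribute its clients among its arms so that the cost of no arm increases.

\begin{lemma}\label{lemtransfer}
Let $0\le s\le t$ be integers. A family of arms with sizes in $[s,t]$ can be rearranged so that all sizes remain in $[s,t]$, and all but at most $c$ of them equal $s$ or $t$.
\end{lemma}
\proof
Call an arm active if its size is strictly between $s$ and $t$. An active arm is nonempty. A run is a maximal block of consecutive clients of an arm that belong to the same ray.

Suppose that more than $c$ arms are active. Then two of them, $A$ and $A'$, have their first runs in the same ray. Name them so that the first run of $A$ contains a client farthest from $b$ in these two runs. Let $p$ be a client of the first run of $A'$. In the sequence formed by $b$ and the first run of $A$, there are consecutive elements $q,q'$ with $d(b,q)\le d(b,p)\le d(b,q')$. Then $d(q,p)+d(p,q')=d(q,q')$. Inserting $p$ between $q$ and $q'$ leaves the cost of $A$ unchanged, and by (A1) removing it does not increase the cost of $A'$.

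Move such clients one at a time, until $A$ or $A'$ becomes inactive or the first run of $A'$ disappears. The number of runs plus the number of active arms has then decreased. So the process can be repeated until at most $c$ arms are active. $\hfill\square$
\endproof

Since the room is $Q$ minus the size, the lemma also applies to rooms in an integer interval contained in $[0,Q]$.

\begin{lemma}\label{lemhit}
Let $0<\gamma<B\le Q$ be integers. Any $8c$ arms with rooms in $(B/4,B/2]$ can be rearranged so that all rooms lie in $[0,B]$ and one of them equals $\gamma$.
\end{lemma}
\proof
Suppose first that we can select $4c$ arms of room at most $\gamma$. Their total room exceeds $cB$. Apply Lemma~\ref{lemtransfer} to them with rooms in $[0,\gamma]$. If no room became $\gamma$, at most $c$ rooms would be positive and the total would be less than $c\gamma$, a contradiction.

Otherwise select $4c$ arms of room at least $\gamma$. Their total room is at most $2cB$. Apply Lemma~\ref{lemtransfer} to them with rooms in $[\gamma,B]$. If no room became $\gamma$, at least $3c$ rooms would equal $B$, again a contradiction. $\hfill\square$
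\endproof

Split every tour of $S$ whose route uses $e$ as in (A4). Call the smaller arm its \textbf{head} and the other its \textbf{tail}, breaking ties arbitrarily.

\begin{lemma}\label{lemclass}
For every positive integer $B\le Q$, fewer than $16c^2$ tails have their room in $(B/4,B/2]$.
\end{lemma}
\proof
Suppose that $16c^2$ tours have such a tail. Fill each of them up to $Q$ clients by repeating one client of its head. This changes no cost. The copies belong to the ray of the original, and are deleted at the end of the proof. Now the size of each head equals the room of its tail, and lies in $(B/4,B/2]$.

Sort the heads by the largest value of $g$ on their clients. Call the first $4c^2$ heads inner and the other $12c^2$ outer. Let $g^*>f(b)$ be the largest value of $g$ in an inner head. By (A1), every outer head costs at least $g^*$. We rebuild the tours in four steps.

\emph{Step 1.} Apply Lemma~\ref{lemtransfer} to the outer heads with sizes in $[0,B]$. They hold at most $6c^2B$ clients, so at most $6c^2+c$ of them stay nonempty. At least $6c^2-c$ become empty.

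\emph{Step 2.} Discard the inner heads, and let $N_j$ be the number of their clients in ray $j$. Then $c^2B<\sum_jN_j\le2c^2B$, so we may assume $N_1>cB$. For each $j\ge2$, divide these $N_j$ clients into new heads of size $B$ and at most one smaller head, each ordered as in (A2). Call these heads and the nonempty outer heads \emph{ready}. Fewer than $2c$ ready heads have size less than $B$.

\emph{Step 3.} Divide the tails into $2c$ groups of $8c$. For each ready head of size $\gamma<B$, apply Lemma~\ref{lemhit} to a group of its own, and pair the head with a tail of room $\gamma$.

\emph{Step 4.} Let $k$ be the number of ready heads of size $B$. Rearranging preserves the total room. So the unpaired tails have total room $kB+N_1>(k+c)B$, and each has its room in $[0,B]$. Apply Lemma~\ref{lemtransfer} to them with rooms in $[0,B]$. At least $k$ of them get room $B$, and we pair $k$ of these with the remaining ready heads. The other tails have total room $N_1$, and at most $N_1/B+c$ of them have positive room. Fill these rooms exactly with new heads made of the $N_1$ clients of ray 1, ordered as in (A2). Each tail of room $0$ gets an empty head.

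By (A3) the $16c^2$ pairs give feasible tours, and these serve all the clients concerned. The cost of no tail has increased. Measure each head by its excess, that is, its cost minus $f(b)$. Excesses are nonnegative, an empty head has excess $0$, and the excess of no outer head has increased. Each emptied outer head had excess at least $g^*-f(b)$. By (A2), each new head of Steps 2 and 4 has excess at most $g^*-f(b)$. The number of these new heads is at most
$$\sum_j N_j/B+(c-1)+c\le 2c^2+2c-1<6c^2-c.$$
So the total cost has strictly decreased, contradicting the choice of $S$. $\hfill\square$
\endproof

\begin{theorem}\label{thcong}
A $(c,w)$-narrow instance has an optimal solution whose routes traverse each edge at most $K=\lfloor34c^2\log Q\rfloor$ times in total.
\end{theorem}
\proof
We count the routes of $S$ that use $e$. At most $c$ tails have size at most $Q/2$. Otherwise two of them begin with clients $p,p'$ of the same ray. Serve these two tails by one tour and their two heads by another. Both tours are feasible, and the cost drops because $d(p,p')<d(p,b)+d(b,p')$.

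Every other tail has its room in $[1,Q/2)$, since its head is nonempty. These rooms fall into at most $\log Q$ intervals $[2^i,2^{i+1})$. For one interval, let $B$ be twice the largest room that occurs in it. Then $B\le Q$ and all rooms in the interval lie in $(B/4,B/2]$. By Lemma~\ref{lemclass}, at most $c+16c^2\log Q\le17c^2\log Q$ routes use $e$.

Finally, no route traverses $e$ twice in the same direction. If it did, we could delete both traversals and reverse the part between them. This gives a shorter walk with the same ends and the same vertices, hence a cheaper tour. So each route traverses $e$ at most twice. $\hfill\square$
\endproof

\subsection{States.}
A \textbf{routing} is a collection of walks in $G$ together with an assignment of every client to a walk through its vertex, with at most $Q$ clients per walk. Its length is the total length of the walks plus the distances from $o$ to both ends of every walk. Shortcutting turns a routing into a solution that is no longer. By Theorem~\ref{thcong}, it suffices to find a shortest routing that traverses each edge at most $K$ times.

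Let $C_l$ be the set of edges leaving $V_l$, and cut all walks at the midpoints of these edges. A \textbf{piece} is a resulting subwalk on the side of $V_l$ that has at least one end at such a midpoint. We record a piece by its two ends and its load. An end is an edge of $C_l$, or the symbol $\star$ if the walk ends there. The load is the number of clients that the piece serves. If a walk passes a client several times, one passage is chosen to serve it.

A \textbf{state} of layer $l$ is a multiset of such records in which each edge of $C_l$ occurs at most $K$ times. Layers $0$ and $|V|$ contain only the empty state.

\subsection{Transitions.}
A transition from layer $l$ to layer $l+1$ processes the vertex $v=v_{l+1}$ as follows.
\begin{enumerate}
\item For each edge $e$ from $v$ to a later vertex, choose a number $k_e\le K$. Create $k_e$ pieces of load $0$ from $v$ to the midpoint of $e$, and pay $k_e$ times the length of $e$.
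\item Extend to $v$ all ends lying on edges of $C_l$ incident to $v$. At most $2wK$ ends are now at $v$. Choose a matching on them that closes no cycle of pieces, and glue the matched ends, adding the loads. Each unmatched end becomes $\star$ and pays $d(o,v)$.
\item Assign some clients of $v$ to the pieces through $v$, keeping every load at most $Q$. If $k$ clients of $v$ remain, serve them by one-vertex walks and pay $2\lceil k/Q\rceil d(o,v)$.
\item Delete the records with two ends $\star$.
\end{enumerate}

\subsection{Algorithm.}
Algorithm~\ref{algodp} computes a cheapest sequence of transitions. Any sequence from layer $0$ to layer $|V|$ builds a routing whose length is the amount paid. Conversely, a routing with at most $K$ traversals per edge specifies the choices at every vertex. The amount then paid is at most its length, because $k$ clients at one vertex need at least $\lceil k/Q\rceil$ one-vertex walks. The algorithm therefore returns the optimum, and the tours are recovered from the stored transitions.

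\begin{algorithm}[h]
\small
\caption{Dynamic programming algorithm for narrow instances}
\label{algodp}
\begin{algorithmic}[1]
\STATE $T(\emptyset,0)\leftarrow0$; all other values $T(\omega,l)$ are $+\infty$
\FOR{$l=0,\dots,|V|-1$}
\FOR{each state $\omega$ of layer $l$ with $T(\omega,l)<+\infty$}
\FOR{each transition from $\omega$ to a state $\omega'$, paying $x$}
\STATE $T(\omega',l+1)\leftarrow\min\{T(\omega',l+1),\,T(\omega,l)+x\}$
\ENDFOR
\ENDFOR
\ENDFOR
\RETURN $T(\emptyset,|V|)$
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis.}
\begin{theorem}\label{thmain}
Given the distances from the depot, a $(c,w)$-narrow instance can be solved in time $|V|\,(cwQ)^{O(wc^2\log Q)}$. In particular, RCVRP can be solved in time
$$O(n\log n)+n\,(hQ)^{O(h^3\log Q)}\le n^{O(h^3\log n)}.$$
\end{theorem}
\proof
A state has at most $wK$ records, and a record takes at most $(w+1)^2(Q+1)$ values. So a layer has $(wQ)^{O(wK)}$ states. The clients at one vertex are interchangeable. Hence the first three steps of a transition offer at most $(K+1)^w$, $(2wK)^{2wK}$ and $(Q+1)^{2wK}$ choices. As $K=O(c^2\log Q)$, the first bound follows. The second follows from Lemma~\ref{lemnarrow}, since the Hanan grid has at most $h(n+1)$ vertices. $\hfill\square$
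\endproof

By Lemma~\ref{lemnarrow}, a warehouse is solved in time $|V|\,(hQ)^{O(h^3\log Q)}$. This is the joint batching and routing problem when every order has one item and a picker carries $Q$ items. Here $h$ counts the aisles that hold the items, whereas the warehouse application of \cite{CC} counts cross aisles.

None of the exchanges in Section~\ref{structure} increases the number of tours. A limit on the fleet can thus be imposed by adding a counter of walks to the states, at the price of a factor $O(n)$.

\section{A lower bound for three lines}
\label{hard}
Deciding whether a graph has a clique of size $k$ is $\Wone$-complete \cite{DF95}. We reduce it to RCVRP with $h=3$ in three steps.
\begin{enumerate}
\item We pass to a transportation problem with few nodes (Lemma~\ref{lemlt}).
\item We express its equations as upper bounds on the total load of vehicles $1,\dots,\ell$, for each $\ell$ (Lemma~\ref{lemprefix}).
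\item We realize these loads and bounds on three lines (Lemmas~\ref{lemyes} and~\ref{lemno}).
\end{enumerate}

\subsection{A transportation problem.}
An instance of \textbf{List Transportation} is a bipartite graph with a list $L_e$ of nonnegative integers for each edge and an integer target $t_u$ for each node. The targets of the two sides have the same sum, and numbers are written in unary. A \textbf{choice} $y$ selects $y_e\in L_e$ for each edge. Let $Y_u$ be the sum of the $y_e$ over the edges at $u$. The choice is a solution if $Y_u=t_u$ for all $u$.

\begin{lemma}\label{lemlt}
Given a graph and $k\ge3$, one can build in polynomial time a List Transportation instance with $O(k^2)$ nodes that has a solution if and only if the graph has a clique of size $k$.
\end{lemma}
\proof
Let the vertices be $1,\dots,N$. Put $\kappa(v)=kNv^2+v$ and $M=k^2\kappa(N)$. A sum of at most $k-1$ codes $\kappa(v)$ determines $\sum v$ and $\sum v^2$, because $\sum v<kN$. The left nodes are $1,\dots,k$ and $\sigma$. The right nodes are the pairs $\{i,j\}\subseteq\{1,\dots,k\}$ and $\rho$. The targets are $t_\sigma=\binom k2M$, $t_\rho=kM$, and $M$ at every other node. The edges and their lists are:
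\begin{itemize}
\item from $i$ to $\{i,j\}$: all $\kappa(v)$;
\item from $i$ to $\rho$: all $M-(k-1)\kappa(v)$;
\item from $\sigma$ to $\{i,j\}$: all $M-\kappa(u)-\kappa(v)$ with $u,v$ adjacent;
\item from $\sigma$ to $\rho$: $0,\dots,M$.
\end{itemize}
In a solution, the equation at $i$ reads $\sum_{j\ne i}\kappa(v_{ij})=(k-1)\kappa(v_i)$ for the selected vertices. It implies $\sum_{j\neq i}(v_{ij}-v_i)^2=0$, so $v_{ij}=v_i$. The equation at $\{i,j\}$ then reads $\kappa(v_i)+\kappa(v_j)=\kappa(u)+\kappa(v)$ with $u,v$ adjacent, and implies $\{v_i,v_j\}=\{u,v\}$. So $v_1,\dots,v_k$ is a clique. Conversely, a clique gives a solution, with value $(k-1)\sum_i\kappa(v_i)$ on the last edge. $\hfill\square$
\endproof

Now take any List Transportation instance with nonempty lists. Number its left nodes $1,\dots,a$ and its right nodes $a+1,\dots,m-1$. Edge $e$ joins $j_e\le a$ to $r_e>a$. Subtract $\min L_e$ from the list $L_e$ and from the targets at both ends of $e$, and delete the edges whose list is $\{0\}$. Let $M_e=\max L_e$. We may assume $0\le t_u\le\sum_{e\ni u}M_e$, since otherwise there is no solution. Put
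$$\Lambda=1+\sum_ej_eM_e,\qquad S_e=(j_e+\Lambda)M_e.$$

We use levels $1,\dots,m$, which will be the vehicles. Under a choice $y$, edge $e$ distributes $S_e$ units. It gives $j_ey_e$ to level $j_e$, gives $\Lambda(M_e-y_e)$ to level $r_e$, and gives the rest to level $r_e+1$. Let $D_\ell(y)$ be the total received by levels $1,\dots,\ell$. Define the nonnegative bounds
$$U_\ell=\begin{cases}
\sum_{j\le\ell}j\,t_j&\text{if }\ell\le a,\\[2pt]
\Lambda-1+\Lambda\bigl(\sum_{e:r_e=\ell}M_e-t_\ell\bigr)+\sum_{e:r_e<\ell}S_e&\text{if }a<\ell<m,\\[2pt]
\sum_eS_e&\text{if }\ell=m.
\end{cases}$$

\begin{lemma}\label{lemprefix}
A choice $y$ is a solution if and only if $D_\ell(y)\le U_\ell$ for all $\ell$.
\end{lemma}
\proof
Let $\Delta_\ell=U_\ell-D_\ell(y)$. We always have $\Delta_m=0$. For a right node $\ell$,
$$\Delta_\ell=\Lambda(Y_\ell-t_\ell)+\Bigl(\Lambda-1-\sum_{e:r_e\ge\ell}j_ey_e\Bigr).$$
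The last bracket lies in $[0,\Lambda-1]$, so $\Delta_\ell\ge0$ if and only if $Y_\ell\ge t_\ell$. For a left node $\ell$ we have $\Delta_\ell=\sum_{j\le\ell}j(t_j-Y_j)$. Thus a solution satisfies all the bounds.

Conversely, suppose that all $\Delta_\ell\ge0$. Summation by parts gives
$$\sum_{\ell<a}\frac{\Delta_\ell}{\ell(\ell+1)}+\frac{\Delta_a}{a}=\sum_{j\le a}(t_j-Y_j)=\sum_{a<\ell<m}(t_\ell-Y_\ell).$$
Every term in the first expression is nonnegative and every term in the last is nonpositive. So all of them vanish, and $Y_u=t_u$ for every node. $\hfill\square$
\endproof

\subsection{Construction.}
Lines $0$, $1$ and $2$ are the horizontal lines at these heights. A \textbf{request} is a group of clients at one point of a line, and its size is their number. We build a sequence $W_m$ of requests, to be placed from left to right.

Each vehicle is meant to follow two left-to-right strands, one on its way out and one on its way back. They occupy two of the lines, and the third line is the \textbf{hole} of the vehicle. Auxiliary requests, called pins, dictate where the hole is. Each pin of a vehicle lies in the holes of all vehicles of higher level.

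\paragraph{Gadgets.} Let $L_e=\{0=z_0<z_1<\dots<z_q\}$. The gadget of $e$ is a sequence of $q$ pairs of requests, called \textbf{items}. Pair $i$ is an item of size $j_e(z_i-z_{i-1})$ on line $0$, followed by an item of size $\Lambda(z_i-z_{i-1})$ on line $1$. The gadget has total size $S_e$. For $0\le\tau\le q$, the line-$0$ items of pairs $1,\dots,\tau$ have total size $j_ez_\tau$, and the line-$1$ items of pairs $\tau+1,\dots,q$ have total size $\Lambda(M_e-z_\tau)$. Let $W_0$ be the concatenation of all gadgets.

\paragraph{Pins.} Let $Z=1+\max_\ell U_\ell$. For $\ell=1,\dots,m$, we obtain $W_\ell$ from $W_{\ell-1}$ by inserting \textbf{$\ell$-pins}, which are requests of size $4^\ell Z$. A pin is written as the number of its line. First partition $W_{\ell-1}$ into consecutive \textbf{$\ell$-blocks}.
\begin{itemize}
\item A gadget with $\ell\le r_e$ is an ordinary block. Its hole is $2$ if $\ell\le j_e$, and $0$ otherwise.
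\item A gadget with $\ell=r_e+1$ is a choice block. Its hole is $0$ on entry and $1$ on exit.
\item Every other request is an ordinary block by itself, and its hole is its own line.
\end{itemize}
No $\ell$-pin will be put inside an $\ell$-block. By induction, the gadgets in the first two cases are therefore contiguous in $W_{\ell-1}$. The $\ell$-pins are inserted in three steps.
\begin{enumerate}
\item Replace each ordinary block $X$ by $i'\,i''\,X\,i'\,i''$, where $i',i''$ are the two lines other than its hole. Replace each choice block $X$ by $1\;2\;X\;2\;0$.
\item Start with hole $0$, pass through the holes of the successive blocks, and end with hole $0$. Make each change of hole outside a block in at most two unit steps. For a step from hole $i$ to the adjacent hole $i'$, insert the \textbf{shift} $i'\,i''\,i$, where $i''$ is the third line. Shifts go before, between or after the enlarged blocks of Step 1.
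\item Put a pin on line $2$ at each end of the sequence.
\end{enumerate}
For example, a sequence consisting of one pin $z$ on line $1$ becomes
$$2\quad 1\,2\,0\quad 0\,2\,z\,0\,2\quad 0\,2\,1\quad 2.$$
Let $\beta_\ell$ be $2$ plus the number of shifts and choice blocks of level $\ell$. Put $\beta=\sum_\ell\beta_\ell$ and $H=\beta+1$.

\paragraph{The instance.} Let $A_0=0$, and let $A_\ell$ be $U_\ell$ plus the total size of the pins of levels at most $\ell$. Then $A_0<A_1<\dots<A_m$, and $A_m$ is the total size of $W_m$. Set $Q=A_m+1$.

The depot is at $(0,1)$, and the $i$-th request of $W_m$ has abscissa $iH$. At the next $m$ multiples of $H$, place groups $F_m,F_{m-1},\dots,F_1$ on line $1$, in this order. Group $F_\ell$ has $Q-(A_\ell-A_{\ell-1})$ clients. So $F_1,\dots,F_\ell$ together have $\ell Q-A_\ell>(\ell-1)Q$ clients, and $n=mQ$. The threshold is
$$\Theta=H\bigl(2m|W_m|+m(m+1)\bigr)+\beta.$$
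Its first term is twice the sum of the abscissae of $F_1,\dots,F_m$. From now on, a request means a member of $W_m$.

\subsection{Correctness.}
\begin{lemma}\label{lemyes}
If the List Transportation instance has a solution $y$, then the routing instance has a solution of length at most $\Theta$.
\end{lemma}
\proof
Write $y_e=z_{\tau_e}$. Vehicle $\ell$ follows two strands from the depot to $F_\ell$. One strand first moves to line $2$, so that the hole is $0$. In a shift $i'\,i''\,i$ of level $\ell$, the strand on line $i'$ moves to line $i$ after the first pin. In the choice block of an edge $e$ with $r_e+1=\ell$, the strand on line $1$ moves to line $0$ after pair $\tau_e$ (just before the gadget if $\tau_e=0$). After the last $\ell$-pin, the strand on line $2$ returns to line $1$.

These strands pass through all $\ell$-pins, have the prescribed hole at every ordinary $\ell$-block, and have vertical length $\beta_\ell$. The total length over all vehicles is $\Theta$.

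Assign the $\ell$-pins to vehicle $\ell$. In the gadget of $e$, assign the line-$0$ items of pairs up to $\tau_e$ to vehicle $j_e$, whose hole there is $2$. Assign the line-$1$ items of the later pairs to vehicle $r_e$, whose hole is $0$. The other items lie on the strands of vehicle $r_e+1$ and are assigned to it. By Lemma~\ref{lemprefix}, vehicles $1,\dots,\ell$ now carry at most $A_\ell<Q$ clients in total.

Finally fill vehicles $1,2,\dots,m$ in turn with the rightmost unassigned clients. Vehicles $1,\dots,\ell$ have at least $\ell Q-A_\ell$ free places, so they exhaust $F_1,\dots,F_\ell$. Hence all clients are served, and vehicle $\ell$ takes clients only from $F_\ell,\dots,F_m$, through which it passes. $\hfill\square$
\endproof

\begin{lemma}\label{lemno}
If the routing instance has a solution of length at most $\Theta$, then the List Transportation instance has a solution.
\end{lemma}
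\proof
\emph{The shape of the tours.} A gap is the strip between two consecutive occupied abscissae. By capacity, at least $\ell$ tours cross the gap just before $F_\ell$, and at least $m$ tours cross every gap before $F_m$. Each of them crosses at least twice. This accounts for horizontal length $\Theta-\beta$, and one more crossing would add $H>\beta$. So there are no other crossings, and the vertical length is at most $\beta$.

It follows that there are exactly $m$ tours. We number them so that the rightmost client of tour $\ell$ is in $F_\ell$. Draw the vertical part of every leg in the middle of a gap that the leg crosses. Tour $\ell$ then consists of two left-to-right strands from the depot to $F_\ell$, and each vertical segment has length at least $1$.

Say that a tour visits a request if it serves at least one of its clients. Let $\lambda(z)$ be the largest number of a tour that visits $z$. Tours $1,\dots,\ell$ serve all of $F_1,\dots,F_\ell$ and all of every request with $\lambda(z)\le\ell$. Therefore
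\begin{equation}\label{cap}
\sum_{z:\lambda(z)\le\ell}\mathrm{size}(z)\le A_\ell.
\end{equation}

\emph{A lower bound on the vertical length.} An \textbf{intrusion} is a pair $(\ell,X)$ such that $X$ is an ordinary $\ell$-block and tour $\ell$ visits a request of $X$ that lies on the hole of $X$. Let $I$ be the number of intrusions. We associate the following intervals, called windows, with tour $\ell$:
\begin{itemize}
\item from the depot to the first $\ell$-pin, and from the last $\ell$-pin to $F_\ell$;
\item each shift of level $\ell$, and each choice block of level $\ell$ with its four $\ell$-pins;
\item for each intrusion $(\ell,X)$, with one request $z$ witnessing it, the two parts into which $z$ divides $i'\,i''\,X\,i'\,i''$.
\end{itemize}
The windows of tour $\ell$ have disjoint interiors, and each $\ell$-pin lies in at most one of them. There are $\beta+2I$ windows over all tours.

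Suppose that tour $\ell$ visits all $\ell$-pins of one of its windows. Then it has a vertical segment inside that window. In a window of the first kind, both strands are on line $1$ at one end and one is on line $2$ at the other. In any other window, the two strands visit all three lines.

Let $\mu^+_\ell$ and $\mu^-_\ell$ count the $\ell$-pins with $\lambda>\ell$ and with $\lambda<\ell$. Let $\mu^+$ and $\mu^-$ be their sums over $\ell$. Every $\ell$-pin missed by tour $\ell$ is counted in one of them. So the vertical length is at least $\beta+2I-\mu^+-\mu^-$. Moreover, each pin $z$ counted in $\mu^+$ gives its own intrusion $(\lambda(z),z)$. We obtain
\begin{equation}\label{vert}
2I\le\mu^++\mu^-,\qquad \mu^+\le I.
\end{equation}

\emph{Every tour visits its own pins.} For $\ell<m$, the sum in (\ref{cap}) includes the pins of levels at most $\ell$ that are not counted in $\mu^+$. It also includes the pins counted in $\mu^-_{\ell+1}$. Since $U_\ell<Z$, this gives
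$$4^{\ell+1}\mu^-_{\ell+1}\le1+\sum_{i\le\ell}4^i\mu^+_i.$$
Divide by $4^{\ell+1}$ and sum over $\ell\ge1$. As $\mu_1^-=0$, we get $\mu^-\le\frac1{12}+\frac13\mu^+$. With (\ref{vert}) this yields $2I\le\frac1{12}+\frac43I$. Hence $I=0$, and then $\mu^+=\mu^-=0$. Thus every $\ell$-pin has $\lambda=\ell$. Since the vertical length is at most $\beta$, each window contains exactly one vertical segment of its tour.

\emph{Reading off a choice.} Consider the gadget of $e$. It is a choice block of level $r_e+1$, preceded by the pins $1\;2$ and followed by the pins $2\;0$. Tour $r_e+1$ cannot visit a line-$0$ item and a later line-$1$ item of this gadget. Otherwise it would visit all three lines in each of two disjoint parts of the window, and would have two vertical segments there.

Let $\tau$ be the last pair whose line-$1$ item is visited by tour $r_e+1$, with $\tau=0$ if there is none. Set $y_e=z_\tau$. As there are no intrusions, we have the following.
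\begin{itemize}
\item Every item of the gadget has $\lambda\le r_e+1$, since it lies on the hole of its block at each higher level.
\item The line-$1$ items of pairs after $\tau$ have $\lambda\le r_e$, by the definition of $\tau$.
\item The line-$0$ items of pairs up to $\tau$ have $\lambda\le j_e$. Tour $r_e+1$ misses them by the previous paragraph, and the gadget has hole $0$ at levels $j_e+1,\dots,r_e$.
\end{itemize}
So the items with $\lambda\le\ell$ have total size at least $D_\ell(y)$. Subtracting the pins from (\ref{cap}) gives $D_\ell(y)\le U_\ell$ for all $\ell$. By Lemma~\ref{lemprefix}, $y$ is a solution. $\hfill\square$
\endproof

\begin{theorem}\label{thhard}
If RCVRP with $h=3$ has a polynomial algorithm, or a fully polynomial approximation scheme, then $\FPT=\Wone$. This remains true if the clients must be at distinct points.
\end{theorem}
\proof
Each block receives four surrounding pins and at most two shifts before it. So $|W_\ell|\le11|W_{\ell-1}|+8$. Start from a clique instance with $N$ vertices. Then $m=O(k^2)$, while $|W_0|$ and $Z$ are polynomial in $N$. Hence $n$, $\Theta$ and the time of the construction are all $2^{O(k^2)}N^{O(1)}$. By Lemmas~\ref{lemlt}, \ref{lemyes} and~\ref{lemno}, a polynomial algorithm would decide the clique problem in time $2^{O(k^2)}N^{O(1)}$.

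All lengths are integers, so the optimum is either at most $\Theta$ or at least $\Theta+1$. Move each client along its line by less than $1/(8n)$ to make the clients distinct. This changes the length of every solution by less than $1/4$. An approximation within a factor $1+1/(4\Theta)$ still separates the two cases. $\hfill\square$
\endproof

The construction also shows, with no complexity assumption, that the factor $\log Q$ in Theorem~\ref{thcong} is necessary. Apply it to $m-1$ nodes with zero targets and no edges, so that $Q=2^{O(m)}$. By Lemma~\ref{lemyes} and the proof of Lemma~\ref{lemno}, in every optimal solution tour $\ell$ serves clients of an $\ell$-pin and of $F_\ell$. All $m$ routes then cross the gap before $F_m$. That gap contains three edges of the Hanan grid, so one edge carries $\Omega(\log Q)$ routes.

\section{Comparison with two lines and with the Euclidean distance}
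\label{compare}
We now show that the lower bound needs three lines and that the upper bound needs the rectilinear distance. Table~\ref{tab} summarizes the results.

\paragraph{Two lines.} Here two strands leave no hole.

\begin{theorem}\label{thtwo}
RCVRP with $h\le2$ can be solved in time $O(n\log n+nQ^2)$.
\end{theorem}
\proof
Put the depot at the origin, and let the other line be at distance $\delta$. A tour has type 2 if it serves a client on the other line, and type 1 otherwise. All points of a tour lie on the boundary of their bounding box. So if its extreme clients have abscissae $x\le x'$, its optimal length is $2\max(x',0)-2\min(x,0)$, plus $2\delta$ for type 2. In the exchanges below a tour keeps its type and is charged accordingly.

Number the clients by abscissa. The range of a tour is the interval from its smallest to its largest number. Suppose that the ranges of two tours of the same type meet in $[l,r]$. Among their clients, those below $l$ belong to a single tour, and so do those above $r$. Both sets are nonempty and have at most $Q$ clients, and the two tours have at most $2Q$ clients in all. We can therefore split their clients into a lower and an upper part of at most $Q$ each, with the lower part ending at or before $r$ and the upper part starting at or after $l$. The charge does not increase, and the total length of the ranges decreases.

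So, in some optimal solution, tours of the same type have disjoint ranges. Scan the clients in order, keeping as the state the loads of the at most two open tours, one of each type. Opening a tour at abscissa $x$ costs $-2\min(x,0)$, plus $2\delta$ for type 2. Closing it at $x'$ costs $2\max(x',0)$. There are $O(Q^2)$ states per client, each with a constant number of transitions. $\hfill\square$
\endproof

\paragraph{Euclidean distance.} Here the clients of a line are not covered by a few rays from a point outside that line, so the exchanges of Section~\ref{structure} fail.

\begin{theorem}\label{theuc}
The Euclidean CVRP with unit demands is strongly NP-hard when the depot and the clients lie on three parallel lines.
\end{theorem}
\proof
We reduce from Numerical Matching with Target Sums, which is strongly NP-complete \cite[problem SP17]{GJ}. Its input consists of positive integers $a_i,b_i,t_i$ for $1\le i\le k$, and we may assume $\sum_i(a_i+b_i)=\sum_it_i=T$. It asks whether the $a$'s can be paired with the $b$'s so that the sums are $t_1,\dots,t_k$. Add $T$ to every $b_i$ and every $t_i$. Now two of the $2k$ numbers can add up to a target only if one is an $a$ and the other is a $b$.

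With these new values, let $Q=1+\sum_it_i$, and let $D=16k^3$. The depot is the origin. At $(1,D),\dots,(2k,D)$ place groups of sizes $a_1,\dots,a_k,b_1,\dots,b_k$. At $(i,2D)$ place a group of size $Q-t_i$. There are $kQ$ clients.

A pairing gives $k$ tours of four legs each. Each leg has length at most $\sqrt{D^2+4k^2}\le D+2k^2/D$, so the total is at most $4Dk+\frac12$.

Conversely, consider a solution of length less than $4Dk+1$. The top line holds more than $(k-1)Q$ clients, so at least $k$ tours reach it, and each has length at least $4D$. Hence there are exactly $k$ tours, all full and all shorter than $4D+1$. Such a tour goes up once and down once, and has no leg between two groups on the same line. It thus visits one top group and at most two middle groups. All $3k$ groups must be visited, so each tour visits exactly two middle groups and no group is shared. Since the tours are full, they define a valid pairing. $\hfill\square$
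\endproof

\begin{table}[h]
\small
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & rectilinear & Euclidean\\
\hline
TSP, fixed $h$ & $O(nh7^h)$ \cite{CC} & $O(n^h)$ \cite{Rote}\\
\hline
CVRP, $h=2$ & $O(n\log n+nQ^2)$ & not treated here\\
\hline
CVRP, fixed $h\ge3$ & $n^{O(\log n)}$; not polynomial unless $\FPT=\Wone$ & strongly NP-hard\\
\hline
\end{tabular}
\vspace{0.1cm}
\caption{Routing with unit demands on $h$ horizontal lines, the depot included.}
\label{tab}
\end{center}
\end{table}

\section{Concluding remarks}
\label{conc}
On a fixed number of horizontal lines, the rectilinear CVRP with unit demands can be solved exactly in quasi-polynomial time, for any capacity and any number of vehicles. From three lines on, polynomial time is impossible unless $\FPT=\Wone$. Both results come from the number of routes that must share an edge, which has order $\log Q$ in the worst case.

The lower bound excludes polynomial time, but it does not show that the exponent $\log n$ is optimal. We have not tried to optimize the factor $h^3$, and the algorithm is not practical as it stands. It would be useful to know whether Theorem~\ref{thcong} holds with $O(c\log Q)$ in place of $O(c^2\log Q)$, and whether its exchanges can serve as dominance rules in exact solvers for order batching.

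\end{document}
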